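# When Is Local Search Exact for Assortment Optimization?

Claude

*Autonomous unpublished manuscript*

We ask which choice models make every locally optimal assortment globally optimal at all prices. We consider regular models in which every offered product sells and strictly raises total sales. Without constraints, search by additions and deletions is exact if and only if the model is a Markov chain choice model. Sufficiency was known; we prove necessity, in a quantitative form. With exchanges and at least four products, search is exact under every matroid constraint that excludes the full assortment if and only if, on proper subsets $S$, the choice probabilities equal $v_j/(\sum_{i\in S}w_i+g(|S|))$ with $g$ convex. The models with both properties are exactly those of general attraction form.

*Key words:* assortment optimization, local search, locality ratio, Markov chain choice, matroids

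## 1. Introduction

A retailer choosing which products to carry often has a demand model but no algorithm tailored to it. Local search is then a natural tool, because it needs only revenue evaluations. Jagabathula (2014) studies such a heuristic, ADXOpt, which adds, deletes and exchanges products. He measures its quality by the *locality ratio*, the revenue of the worst local optimum divided by the optimal revenue. He proves that this ratio is one for the multinomial logit (MNL) model. Gallego and Lu (2021) prove the same for the unconstrained Markov chain model.

These results fix a choice model and then analyze the algorithm. We fix the algorithm and solve for the model. Suppose that local search can be trusted whatever the prices are. How must customers be choosing?

Under the regularity assumption of Section 3, our contributions are as follows.

1. We give an exact formula for the worst locality ratio of unconstrained add–delete search over all prices (Theorem 1).
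2. We show that this ratio is one only for Markov chain models (Theorem 2). If it is close to one, the model is close to a Markov chain, with an error polynomial in the number of products and two conditioning parameters (Theorem 3).
3. For at least four products, we determine all models for which add–delete–exchange search is exact under every matroid constraint that excludes the full assortment (Theorem 4). Constraints of the form "do not offer both $a$ and $b$" already force the answer.
4. We show that ADXOpt needs polynomially many moves on both classes, assuming nondegeneracy for the second (Theorem 5).

By the second result, the theorem of Gallego and Lu on add–delete search extends to no other model satisfying our assumption. The third derives the independence of irrelevant alternatives from a property of an algorithm. For a cardinality constraint alone we obtain a local criterion (Theorem 6), but no closed form.

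## 2. Relevant literature

Jagabathula (2014) bounds the unconstrained locality ratio using only additions and deletions. The bound involves the extreme cannibalization parameters $\lambda_1$ and $\lambda_2$, and certifies exactness only when they coincide. He also shows that ADXOpt solves the capacitated MNL problem in polynomial time. That proof uses the line orderings of Rusmevichientong et al. (2010), and so does our Theorem 5.

Blanchet et al. (2016) develop the Markov chain model and fit it from the full assortment and the assortments missing one product. We use their fit. They show that the model contains the general attraction model of Gallego et al. (2015). Gallego and Lu (2021), the closest work to ours, show that local optima are global under Markov chain choice and give exact greedy algorithms. Désir et al. (2020) show that the problem becomes APX-hard with a cardinality constraint. We know of no earlier converse to these exactness results.

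Converses do exist in other settings. Gul and Stacchetti (1999) characterize gross substitutes valuations by a single-improvement property, and Murota (2003) develops the corresponding theory of M♮-concavity. Yang and Dworczak (2026) characterize screening menus that an agent can search greedily. For valuations, prices contribute an additive set function to the objective. Here each price multiplies a probability that depends on the whole assortment, and different classes emerge.

## 3. Choice models and local search

Let $N=\{1,\dots,n\}$. A customer offered $S$ buys $j\in S$ with probability $P_j(S)$ and buys nothing with probability $P_0(S)$. Every result assumes the following.

**Assumption.** For $j\in S\subseteq T$ we have $P_j(S)\ge P_j(T)>0$. For $S\subsetneq T$ we have $P_0(S)>P_0(T)$.

This is weaker than the strict rationality assumed by Jagabathula (2014).

Let $x_S$ be the row vector with entries $P_j(S)$ on $S$ and zero elsewhere. At prices $p\in\mathbb R^n_+$, revenue is $R(S)=x_S\cdot p$. We write $S+j$ and $S-j$ for insertion and removal, and $w(S)=\sum_{j\in S}w_j$.

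A feasible set is an *AD-local optimum* if no feasible addition or deletion raises revenue. It is an *ADX-local optimum* if no feasible exchange does so either. A model is *AD-exact* (*ADX-exact*) on a feasible family if, for every $p\ge0$, every such local optimum is globally optimal in that family. ADXOpt makes the best improving addition if there is one, and otherwise the best improving deletion or exchange. A removal cap bars products that have been removed a given number of times.

For $i\in U$ and $k\in(U-i)\cup\{0\}$, define the *diversion ratio*
$$\rho^U_{ik}=\frac{P_k(U-i)-P_k(U)}{P_i(U)},\qquad \rho^U_{ii}=0.$$
These numbers are nonnegative and sum to one over $k$. Put $\delta=\min_{i\in U\subseteq N}\rho^U_{i0}>0$. The matrix $\Gamma_U=(\rho^U_{ik})_{i,k\in U}$ has row sums at most $1-\delta$, so $G_U=(I-\Gamma_U)^{-1}=\sum_{m\ge0}\Gamma_U^m$ is nonnegative. Directly from the definition,
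$$R(U)-R(U-i)=P_i(U)\Big(p_i-\sum_{k\in U}\rho^U_{ik}p_k\Big).\tag{1}$$

A *Markov chain model* has an initial distribution $\pi$ on $N\cup\{0\}$ and a substochastic transition matrix $Q$ on $N$ with $Q^m\to0$. The remaining transition probability leads to $0$. The customer chooses the first state of $S\cup\{0\}$ that she visits.

## 4. Characterizations of exact local search

All proofs are in the appendix.

### 4.1. The locality ratio for additions and deletions

In this subsection every assortment is feasible. For $j\in U$, define the *test prices* $q^{U,j}\ge 0$ as follows. On $U$, they are column $j$ of $G_U$. For $a\notin U$, set $q^{U,j}_a=\sum_{k\in U}\rho^{U+a}_{ak}q^{U,j}_k$.

By (1), at these prices deleting $j$ from $U$ lowers revenue, while every other addition or deletion leaves it unchanged. Let
$$1+\varepsilon=\max_{j\in U\subseteq N,\ T\subseteq N}\ \frac{x_T\cdot q^{U,j}}{x_U\cdot q^{U,j}}.$$
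Define $\varepsilon_2\in[0,\varepsilon]$ in the same way, with $T$ differing from $U$ in at most two products.

**Theorem 1 (Exact locality ratio).** *The minimum, over nonzero $p\ge0$, of the locality ratio for additions and deletions is $1/(1+\varepsilon)$.*

**Example 1.** Take three products of attraction one and two equally large MNL segments with no-purchase weights $1$ and $4$. Each offered product sells with probability $7/20$, $1/4$ or $11/56$ when one, two or three are offered. At prices $5q^{\{1\},1}=(5,2,2)$, the set $\{1\}$ is locally optimal with revenue $98/56$, whereas $N$ earns $99/56$.

Akchen et al. (2026) check that a mixture of this kind has no Markov chain representation. Our first main result shows that these two failures always occur together.

**Theorem 2 (Exactness characterizes Markov chain choice).** *The following are equivalent.*

*(a) The model is AD-exact.*

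*(b) At no $p\ge0$ is an AD-local optimum beaten by a set differing from it in two products.*

*(c) The model is a Markov chain model.*

The strict decrease of $P_0$ matters. Suppose instead that customers always buy from nonempty sets and that all diversion ratios between products are positive. By (1), local optima then contain only top-priced products, whether or not the model is Markov.

We derive Theorem 2 from a quantitative statement. Let $M^U$ be the chain on $U$ with initial probabilities $x_U$ and transitions $\Gamma_U$. For $S\subseteq U$, let $\hat x^U_S$ be its sales vector when $S$ is offered. Let $\nu_i(S,U)$ be its expected number of visits to $i\in U\setminus S$ before stopping, and put
$$\kappa=\max_{i\in U\subseteq N}\nu_i(\emptyset,U)/P_i(U).$$
For the MNL model, both $\kappa$ and $1/\delta$ are at most $1/P_0(N)$.

**Theorem 3 (Stability).** *If $S\subset U$ and $|U\setminus S|=2$, then $\|x_S-\hat x^U_S\|_1\le3\varepsilon_2/\delta^2$. For every $S\subseteq N$,*
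$$\|x_S-\hat x^N_S\|_1\le\frac{3\kappa}{\delta^2}\binom{n-|S|}{2}\,\varepsilon_2 .$$

The first bound has no factor of $n$, and its left side involves only four assortments. A departure from the Markov prediction on these four therefore forces a revenue loss at some prices. In the second bound, some growth with $n$ is unavoidable.

**Example 2.** Let $n$ be even and $P_j(S)=1/D(|S|)$, where $D(k)=4n+k^2/n$. Diversion ratios between products are at most $1/(2n)$, so $\delta\ge1/2$ and $\kappa\le2$.

Scale prices so that a local optimum of size $k$ earns $1$. Prices are then at least $D(k)-D(k-1)$ inside it and at most $D(k+1)-D(k)$ outside it. These thresholds differ by $2/n$, so convexity gives $p(T)\le D(|T|)+1$ for all $T$. Hence $\varepsilon\le1/(4n)$.

The symmetric chain $M^N$ replaces $D$ by its affine extrapolation from $n-1$ and $n$. Its error at $|S|=n/2$ therefore tends to $1/8-2/17>0$.

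### 4.2. Exchanges and matroid constraints

Matroid constraints include limits on the assortment size and on the number of products in each of several disjoint categories. A simple case is the *exclusion constraint* $\mathcal I_{ab}=\{S:\{a,b\}\not\subseteq S\}$.

**Theorem 4 (Exactness under matroid constraints).** *For $n\ge4$, the following are equivalent.*

*(a) The model is ADX-exact on $\mathcal I_{ab}$ for all $a\ne b$.*

*(b) The model is ADX-exact on the independent sets of every matroid on $N$ of rank less than $n$.*

*(c) There are numbers $v_j>0$ and $w_j\in\mathbb R$, and a convex function $g$ on $\{1,\dots,n-1\}$, such that*
$$P_j(S)=\frac{v_j}{w(S)+g(|S|)}\qquad\text{for all } j\in S\subsetneq N.\tag{2}$$

Condition (a) thus reduces exponentially many choice probabilities to fewer than $3n$ parameters. It cannot determine $x_N$, because $N$ is never feasible. Example 2 has the form (2) and is not a Markov chain model, so the class reaches beyond that of Theorem 2. The two classes meet in a familiar one.

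**Corollary 1.** *For $n\ge4$, a model satisfies the conditions of both Theorems 2 and 4 if and only if $P_j(S)=v_j/(1+w(S))$ for all $j\in S\subseteq N$, for some $v>0$ and $w\ge0$.*

This is the general attraction form. Gallego et al. (2015) additionally require $w\le v$, and the MNL model is the case $w=v$.

### 4.3. Polynomial-time convergence

On both classes, ADXOpt also finds a local optimum quickly.

**Theorem 5 (Convergence).** *(a) Under a Markov chain model without constraints, ADXOpt without exchanges and with removal cap one reaches an optimum from any start within $2n$ moves.*

*(b) Assume (2) with $g$ convex, a matroid of rank $r<n$, positive prices, and distinct pairs $(p_jv_j,w_j)$. Without a removal cap, ADXOpt reaches an optimum from any feasible start within $O(n^2r)$ moves. It removes each product $O(n^2)$ times.*

Part (a) is a standard policy-improvement argument, close to the results of Gallego and Lu (2021). Part (b) carries the polynomial convergence of ADXOpt from the capacitated MNL problem to the whole class of Theorem 4.

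### 4.4. A cardinality constraint alone

Theorem 4 fails if exclusion constraints are replaced by cardinality constraints. Suppose that $P_j(S)=v_j/D(S)$, where $D>0$ and $-D$ is M♮-concave. For $z\ge0$, the function $D(T)(R(T)-z)$ is then M♮-concave. Such a function stays M♮-concave under a cardinality bound, and its ADX-local maxima are global (Murota 2003, Chapter 6). Taking $z$ to be the revenue of a local optimum shows that all these models are ADX-exact at every capacity.

What survives for every constraint is an analogue of Theorem 2(b). It is in the spirit of local tests for convexity (Mehlhorn et al. 1999).

**Theorem 6 (Two moves suffice).** *Let the feasible family be nonempty and closed under taking subsets. The model is ADX-exact on it if and only if, at no $p\ge0$, an ADX-local optimum is beaten by a set two feasible moves away.*

## 5. Summary and discussion

**Summary.** Under our regularity assumption, exactness at all prices determines the form of the choice model. Unconstrained add–delete search yields the Markov chain model. For $n\ge4$, search with exchanges under matroid constraints yields (2), and the two requirements together yield the general attraction form.

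**Future work.** The correct factor in Theorem 3 lies between order $n$ and order $n^2$, and we do not know whether $\kappa$ is needed. A stable version of Theorem 4 is open. So is a structural description of the models that are ADX-exact under cardinality constraints alone.

## References

Y.-C. Akchen, K. Cakiroglu, F. Caro, and J. Feldman. Do you have my size in stock? Assortment and inventory optimization under the consider-fit-then-choose choice model. arXiv:2608.15172, 2026.

J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 64(4), 2016.

A. Désir, V. Goyal, D. Segev, and C. Ye. Constrained assortment optimization under the Markov chain–based choice model. *Management Science*, 66(2), 2020.

J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1, 1971.

G. Gallego and W. Lu. An optimal greedy heuristic with minimal learning regret for the Markov chain choice model. SSRN working paper, 2021.

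G. Gallego, R. Ratliff, and S. Shebalov. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research*, 63(1), 2015.

F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87(1), 1999.

S. Jagabathula. Assortment optimization under general choice. Working paper, 2014. Revised version, arXiv:1108.3596.

K. Mehlhorn, S. Näher, M. Seel, R. Seidel, T. Schilz, S. Schirra, and C. Uhrig. Checking geometric programs or verification of geometric structures. *Computational Geometry*, 12, 1999.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6), 2010.

F. Yang and P. Dworczak. Searchable menus. arXiv:2608.17446, 2026.

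## Appendix

### A. Proofs for Section 4.1

**Proof of Theorem 1.** Since $U$ is locally optimal at $q^{U,j}$, the minimum is at most $1/(1+\varepsilon)$.

Conversely, let $U$ be locally optimal at a nonzero $p\ge0$, so that $U\ne\emptyset$. Applying (1) to deletions gives $\mu=(I-\Gamma_U)p_U\ge0$. The vector $q=\sum_{j\in U}\mu_jq^{U,j}$ equals $p$ on $U$. Applying (1) to additions gives $q\ge p$ outside $U$. Hence, for every $T$,
$$R(T)\le x_T\cdot q\le(1+\varepsilon)\,x_U\cdot q=(1+\varepsilon)R(U).\qquad\square$$

**Lemma 1.** *Let $S\subseteq W$ and $\eta\ge0$. Suppose that $d$ is supported on $S$ and that $d\cdot q^{W,j}\le\eta\,x_W\cdot q^{W,j}$ for all $j\in S$. Then*
$$d\cdot\mathbf 1\le\eta\qquad\text{and}\qquad\|d\|_1\le\eta+\frac{2-\delta}{\delta}\,(\eta-d\cdot\mathbf 1).$$

*Proof.* Work in the coordinates of $W$, write $\Gamma=\Gamma_W$, and put $y=(\eta x_W-d)G_W$. The hypothesis says that $y_S\ge0$. On $A=W\setminus S$, the identity $y(I-\Gamma)=\eta x_W-d$ reads
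$$y_A(I-\Gamma_{AA})=\eta(x_W)_A+y_S\Gamma_{SA}\ge0.$$
Since $(I-\Gamma_{AA})^{-1}\ge0$, we get $y\ge0$. Summing all coordinates of the same identity gives
$$\delta\|y\|_1\le\sum_iy_i\rho^W_{i0}\le\eta-d\cdot\mathbf 1 .$$
This proves the first claim. Each row of $I-\Gamma$ has $\ell_1$ norm at most $2-\delta$, so $\|d\|_1\le\eta+(2-\delta)\|y\|_1$. This proves the second. $\square$

**Proof of Theorem 3.** For $i\in U$, put $u^U_i=(x_{U-i}-x_U)/P_i(U)$. This is row $i$ of $\Gamma_U-I$. Flow balance in $M^U$ gives
$$\hat x^U_S=x_U+\sum_{i\in U\setminus S}\nu_i(S,U)\,u^U_i.\tag{3}$$

*Two missing products.* Let $U=S+a+b$ and $d=x_S-\hat x^U_S$, which is supported on $S$. By (3),
$$x_S=x_U+s(x_{U-a}-x_U)+t(x_{U-b}-x_U)+d,\tag{4}$$
where $s=\nu_a(S,U)/P_a(U)\ge1$ and $t=\nu_b(S,U)/P_b(U)\ge1$. Each visit leads to $0$ with probability at least $\delta$, so
$$sP_a(U)+tP_b(U)\le\big(P_a(U)+P_b(U)\big)/\delta .$$
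We may therefore label $a$ and $b$ so that $t\le1/\delta$.

Let $W=U-a$, $j\in S$ and $q=q^{W,j}$. At these prices $S$, $W$ and $U$ earn the same revenue. The sets $W$ and $U-b$ differ in two products, so (4) yields
$$(-d/t)\cdot q=(x_{U-b}-x_W)\cdot q\le\varepsilon_2\,x_W\cdot q.$$
Lemma 1, applied to $-d/t$, gives $-d\cdot\mathbf 1\le t\varepsilon_2\le\varepsilon_2/\delta$.

Now take $q=q^{U,j}$ with $j\in S$. Then $U$, $U-a$ and $U-b$ tie, and (4) yields $d\cdot q=(x_S-x_U)\cdot q\le\varepsilon_2\,x_U\cdot q$. By Lemma 1,
$$\|d\|_1\le\varepsilon_2+\frac{2-\delta}{\delta}\Big(1+\frac1\delta\Big)\varepsilon_2=\frac{2+\delta}{\delta^2}\,\varepsilon_2\le\frac{3\varepsilon_2}{\delta^2}.$$

*The general case.* Fix $S\subset U$ and $b\in U\setminus S$, and now put $W=U-b$. Let $\Lambda$ be the linear map sending an initial vector on $U$ to the resulting sales of $M^U$ under the offer $S$. It fixes vectors supported on $S$ and does not increase the $\ell_1$ norm. By conditioning on the first transition, it annihilates $u^U_i$ for $i\in U\setminus S$. In particular, $x_W\Lambda=x_U\Lambda=\hat x^U_S$.

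For $a\in W\setminus S$, let $d_a=x_{W-a}-\hat x^U_{W-a}$. By (3), $(x_{W-a}-x_W)\Lambda=d_a\Lambda$. Applying $\Lambda$ to (3), written for $W$, gives
$$\hat x^W_S=\hat x^U_S+\sum_{a\in W\setminus S}\frac{\nu_a(S,W)}{P_a(W)}\,d_a\Lambda .$$
Since $\nu_a(S,W)\le\nu_a(\emptyset,W)\le\kappa P_a(W)$, we obtain
$$\|\hat x^W_S-\hat x^U_S\|_1\le3\kappa\,|W\setminus S|\,\varepsilon_2/\delta^2.$$
Start from $N$, remove the products outside $S$ one at a time, and sum these bounds. The last vector is $\hat x^S_S=x_S$. $\square$

**Proof of Theorem 2.** Clearly (a) implies (b). If (b) holds, then $\varepsilon_2=0$, and Theorem 3 shows that $M^N$ generates the model.

For completeness we prove the known implication from (c) to (a). Let $V_S(i)$ be the expected revenue under the offer $S$ when the chain starts at $i$, and put $c_i(S)=p_i-(QV_S)_i$. For an offer $T$, let $m_i$ be the expected number of visits to $i\notin T$, with $m_i=0$ on $T$. On $N$, flow balance reads $x_T+m=\pi+mQ$. Multiplying by $V_S$ gives
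$$R(T)-R(S)=\sum_{i\in T\setminus S}P_i(T)\,c_i(S)-\sum_{i\in S\setminus T}m_i\,c_i(S).\tag{5}$$
In these sums $P_i(T)>0$ and $m_i\ge\pi_i=P_i(N)>0$. Taking $T$ to be each neighbor of a local optimum $S$ shows that $c_i(S)\ge0$ on $S$ and $c_i(S)\le0$ elsewhere. Then (5) is nonpositive for every $T$. $\square$

### B. Proofs for Section 4.2

Under (2), for $z\ge0$ and $\emptyset\ne T\subsetneq N$, define
$$h_j(z)=p_jv_j-zw_j,\qquad\varphi_z(T)=\sum_{j\in T}h_j(z)-z\,g(|T|).$$
Then $\varphi_z(T)$ has the sign of $R(T)-z$.

We use standard facts about a matroid of rank $r$ with real weights (Edmonds 1971). A *greedy sequence* $j_1,\dots,j_r$ repeatedly selects a heaviest element that preserves independence. Its weights are nonincreasing, and each prefix is a heaviest independent set of its size. Every independent set that no exchange makes heavier is a prefix of some greedy sequence.

**Proof of Theorem 4.** Since $\mathcal I_{ab}$ is a matroid of rank $n-1$, (b) implies (a).

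Assume (c), and let $S$ be a local optimum with revenue $z$. If $S=\emptyset$, every feasible product has price zero and $S$ is optimal. Otherwise $S$ is a prefix of a greedy sequence for the weights $h_j(z)$. Because $g$ is convex, the value of $\varphi_z$ on nonempty prefixes is concave in their length. It is zero at $S$ and nonpositive at the adjacent prefixes, so it is nonpositive on all of them. Hence $\varphi_z\le0$ on all nonempty independent sets, which proves (b).

We derive (c) from (a) in four steps. Write $Kac$ for $K+a+c$, and so on, and put $X_S=(x_S,1)\in\mathbb R^{n+1}$.

*Step 1: for distinct $a,b,c\notin K$, the planes $\operatorname{span}(X_{Ka},X_{Kac})$ and $\operatorname{span}(X_{Kb},X_{Kbc})$ share a nonzero vector.*

Let $L$ be the space of real price vectors supported on $Kabc$ that satisfy $R(Kac)=R(Kbc)$. Consider the linear functions of prices
$$f_1=R(Kac)-R(Ka),\qquad f_2=R(Kbc)-R(Kb),\qquad f_3=R(Kac)-R(Kc).$$
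On $L$ we also have $f_3=R(Kbc)-R(Kc)$. The equation defining $L$ determines $p_b$ from $(p_K,p_a,p_c)$. By (1) and $\rho^{Kac}_{ac}\rho^{Kac}_{ca}<1$, the quantities $(p_K,f_1,f_3)$ are linear coordinates on $L$.

Consider the point with $p_K=\mathbf 1$ and $f_1=f_3=0$. By (1), $p_a$ and $p_c$ are the probabilities of reaching $K$ from $a$ and $c$ in $M^{Kac}$. Also $p_b=\sum_{i\in Kc}\rho^{Kbc}_{bi}p_i$. All prices thus lie in $[0,1]$. By (1), deleting any product of $K$ from $Kac$ or $Kbc$ strictly lowers revenue. This remains true on an open neighborhood in $L$. Let $O$ be the part of that neighborhood where $f_3>0$. It is open and meets $\{f_1=0\}$.

Suppose that $p\in O$ and $f_1\ge0$. No deletion improves $Kac$, so $G_{Kac}\ge0$ gives $p\ge0$ on $Kac$. Then $f_3>0$ gives $p_b>0$, so $p$ is a legitimate price vector. Bringing in a zero-priced product cannot raise revenue, either directly or after a deletion. The only move within $\mathcal I_{ab}$ that brings in $b$ exchanges it for $a$, and this move ties. Thus $Kac$ is locally optimal. By (a) it is globally optimal, so $f_2\ge0$.

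The argument is symmetric in $a$ and $b$. Hence, on $O$, we have $f_1\ge0$ if and only if $f_2\ge0$. By continuity, $f_2$ vanishes on $O\cap\{f_1=0\}$. It follows that $f_2=\gamma f_1$ on $L$ for some $\gamma$. Therefore, for some $\beta$,
$$x_{Kbc}-x_{Kb}-\gamma(x_{Kac}-x_{Ka})=\beta(x_{Kbc}-x_{Kac}).$$
Equivalently,
$$(1-\beta)X_{Kbc}-X_{Kb}=(\gamma-\beta)X_{Kac}-\gamma X_{Ka}.\tag{6}$$
The left side is nonzero because $X_{Kbc}$ and $X_{Kb}$ are linearly independent.

*Step 2: $P_j(S)=v_j/D(S)$ on proper subsets, for some positive $v$ and $D$.*

Let $2\le|S|\le n-2$ and $c\notin S$. Choose $b\notin S+c$ and put $W=S+b$. For $i\in W$, let
$$\Pi_i=\operatorname{span}(X_{W-i},X_{W-i+c}).$$
By Step 1, any two of these planes meet nontrivially.

Any three of them span at least four dimensions. Indeed, coordinates $i,j,k$ of $X_{W-i},X_{W-j},X_{W-k}$ form a $3\times3$ matrix with zero diagonal and positive other entries, so its determinant is positive. These three vectors vanish in coordinate $c$, whereas $X_{W-i+c}$ does not.

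In particular the planes are distinct, and $\Pi_i\cap\Pi_j$ is a line. Every other $\Pi_k$ contains this line. Otherwise it would meet $\Pi_i$ and $\Pi_j$ in different lines and lie in the three-dimensional space $\Pi_i+\Pi_j$.

So some nonzero vector lies in all the planes. Since $\Pi_i$ vanishes in coordinate $i$, this vector vanishes on $W$. It lies in $\Pi_b=\operatorname{span}(X_S,X_{S+c})$, so the restriction of $x_{S+c}$ to $S$ is proportional to $x_S$.

Consequently $r_{ij}=P_i(T)/P_j(T)$ is the same for all proper subsets $T$ containing $i$ and $j$. Triples are proper because $n\ge4$, so $r_{ij}r_{jk}=r_{ik}$. Thus $r_{ij}=v_i/v_j$ for some $v>0$, which proves the claim.

*Step 3: $D(S)=w(S)+g(|S|)$.*

Put $Y_S=D(S)X_S$. Its entries are $v_j$ on $S$, zero on $N\setminus S$, and $D(S)$ in the last place. By (6), the vectors $Y_{Ka},Y_{Kb},Y_{Kac},Y_{Kbc}$ are linearly dependent. Coordinates $a,b,c$ force the dependence to be $Y_{Kac}-Y_{Kbc}=Y_{Ka}-Y_{Kb}$. Its last coordinate reads
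$$D(Kac)-D(Kbc)=D(Ka)-D(Kb).$$
Set $w_j=D(\{j\})$. Induction on $|K|$ gives $D(Ka)-D(Kb)=w_a-w_b$ whenever $a,b\notin K$. So exchanges preserve $D(S)-w(S)$, and this difference depends only on $|S|$.

*Step 4: $g$ is convex.*

Let $|K|=k$ with $1\le k\le n-3$, and choose distinct $a,b,c\notin K$. Set $p=1$ on $K$, and $p_i=\sum_{j\in K}\rho^{K+i}_{ij}<1$ for $i\notin K$. By (1), additions to $K$ tie and deletions lose. Also $R(K+i-j)<R(K+i)=R(K)$ for $j\in K$. Hence $K$ is locally optimal in $\mathcal I_{ab}$, and (a) gives $R(Kac)\le z$, where $z=R(K)>0$.

We now have $\varphi_z(K)=\varphi_z(Ka)=\varphi_z(Kc)=0\ge\varphi_z(Kac)$. Therefore
$$0\ge\varphi_z(Kac)-\varphi_z(Ka)-\varphi_z(Kc)+\varphi_z(K)=-z\big(g(k+2)-2g(k+1)+g(k)\big).\qquad\square$$

**Proof of Corollary 1.** A model of the stated form satisfies (2). It is AD-exact because $(1+w(T))(R(T)-z)$ is additive in $T$ up to a constant.

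Conversely, consider a Markov chain model satisfying (2). By moving a linear term from $g$ into $w$, assume that $g(1)=g(2)=g_0$. Let $H_{ij}$ be the probability that the chain started at $i$ ever visits $j$, with $H_{jj}=1$. The strong Markov property gives
$$P_j(\{j\})=\sum_{i\in S}P_i(S)H_{ij}\qquad(j\in S\subseteq N).\tag{7}$$
Taking $S=\{i,j\}$ gives
$$H_{ij}=\rho^{\{i,j\}}_{ij}=\frac{v_jw_i}{v_i(g_0+w_j)}\in[0,1).$$
The denominators are positive, so $w\ge0$, and $H_{ij}H_{ji}<1$ forces $g_0>0$. Substituting into (7) yields
$$g_0\frac{P_j(S)}{v_j}+\sum_{i\in S}w_i\frac{P_i(S)}{v_i}=1 .$$
So $P_j(S)/v_j$ does not depend on $j\in S$, and it equals $1/(g_0+w(S))$. Divide $v$ and $w$ by $g_0$. $\square$

### C. Proofs for Sections 4.3 and 4.4

**Proof of Theorem 5.** (a) Identity (5) holds for every initial distribution. An improving addition or deletion therefore weakly raises every $V_S(i)$ and weakly lowers every $c_i(S)$. A deleted product has $c_i(S)<0$, so adding it later never helps. Each product thus enters and leaves at most once, and the cap blocks no improving move. The final local optimum is global by Theorem 2.

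(b) Put $\theta_k(z)=z(g(k+1)-g(k))$ for $1\le k<r$, and $\theta_0=-\infty$. For $z>0$, these values are nondecreasing in $k$. Call $z>0$ *critical* if two of the $h_j(z)$ coincide, or if some $h_j(z)$ equals some $\theta_k(z)$. By our hypotheses there are $O(n^2)$ critical values, and they cut $(0,\infty)$ into open intervals. Revenue strictly increases, so all but $O(n^2)$ moves start and end in the same interval.

Fix an interval. On it, all these comparisons are strict and constant. So the greedy sequence $j_1,\dots,j_r$ and the set
$$B=\{j_\ell:h_{j_\ell}>\theta_{\ell-1}\}$$
are constant as well. We claim that a move $S\to T$ within the interval inserts only members of $B$ and removes only nonmembers. Evaluate weights at $z=R(T)$. Then $\varphi_z(T)=0>\varphi_z(S)$, and $\varphi_z\le0$ on all nonempty candidates with which $T$ was compared.

Suppose that the move inserts $j$, and put $S'=T-j$. Every feasible one-element extension of $S'$ is either a candidate or $S$ itself. So $j$ is the heaviest element not spanned by $S'$. Hence $j=j_\ell$ with $\ell-1\le|S'|$. The set $S'$ is either $S$ or a candidate deletion, so $h_j>\theta_{|S'|}\ge\theta_{\ell-1}$. Thus $j\in B$.

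Suppose that the move removes $i$, and put $k=|S|$. We may assume that $i=j_\ell$, since otherwise $i\notin B$ already. There are three cases.

- *A deletion.* Then $i$ is lightest in $S$, so $\ell\ge k$. Moreover $h_i<\theta_{k-1}\le\theta_{\ell-1}$.
- *An exchange for $j$, with $S+j$ independent.* Then $i$ is lightest in $S+j$, so $\ell\ge k+1$. Adding $j$ did not improve revenue, so $h_i<h_j<\theta_k\le\theta_{\ell-1}$.
- *An exchange for $j$, with $S+j$ dependent.* Then $i$ is lightest in the circuit of $S+j$, which contradicts $i=j_\ell$.

This proves the claim. Each interval therefore contains at most $2r$ moves, and at most one removal of each product. The final local optimum is global by the implication from (c) to (b) in Theorem 4, whose proof does not use $n\ge4$. $\square$

**Proof of Theorem 6.** Only sufficiency needs proof. We first extend the hypothesis to real prices. If $S$ is locally optimal at $p\in\mathbb R^n$, then (1) and $G_S\ge0$ give $p\ge0$ on $S$. Raise all negative prices to zero. This preserves $R(S)$ and lowers no revenue. It also keeps $S$ locally optimal, because inserting a zero-priced product never helps. So no set two moves away beats $S$ at $p$. In particular, *a neighbor that ties with a local optimum is itself a local optimum.*

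Let $s_S$ be the price vector equal to $1$ on $S$ and $-1$ elsewhere. By the Assumption, $S$ is the unique optimum at $s_S$. Each $x_S$ is therefore an extreme point of the convex hull of the sales vectors, and no three of them are collinear.

The hyperplanes $\{p:R(S)=R(T)\}$ divide $\mathbb R^n$ into open cells, and the set of local optima is constant on each cell. At a point lying on exactly one hyperplane, no three sets tie. A set that ties with no neighbor has the same status on both sides. For two tying neighbors, either both are locally optimal at the point or neither is. They then contribute one local optimum on each side, or none. All cells thus have the same number of local optima.

At negative prices the only local optimum is $\emptyset$, so this number is one. Within each cell, the local optimum is therefore global.

Finally, let $S$ be locally optimal at an arbitrary $p$. For $\eta>0$, it strictly beats all its neighbors at $p+\eta s_S$ and at nearby prices. It is therefore globally optimal at those nearby prices that lie in cells. By continuity, letting $\eta\to0$, it is globally optimal at $p$. $\square$
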